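\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\hR}{\widehat{\mathcal{R}}_n}
\newcommand{\hTV}{\widehat{\TV}_n}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{A Short Convexity Proof of the Small-Budget Limit\\of Adversarially-Trained Two-Layer Networks}
\author{Claude}
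\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training tends to make the input gradients of a neural network sparse.
Lunk, Krasnopolsky, Garreau and Bungert explained this for two-layer ReLU networks by a limit theorem: minimizers of the empirical risk, penalized by an adversarial total variation and by weight decay, accumulate at Bayes classifiers that minimize a gradient norm plus a Barron semi-norm.
Their argument uses Gamma-convergence of nonlocal perimeters and a Rademacher bound for adversarially perturbed networks.
We give a short, self-contained proof that needs neither.
A network with bounded weight decay is a difference of two convex functions with bounded slopes, and difference quotients of convex functions are monotone.
Together with the law of large numbers, this shows directly that the empirical total variation converges.
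The proof asks only that the data have a density, and it also yields convergence of the saliency maps themselves.
\end{abstract}

\section{Introduction}

Neural classifiers are easy to fool and hard to interpret.
\emph{Adversarial training} \citep{madry} was designed for the first problem, but it also helps with the second: the \emph{saliency map} $\nabla f_\theta(x)$ of a model trained against $\ell_\infty$-attacks is typically much sparser than that of an ordinary model \citep{tsipras,chalasani}.

\citet{lunk} recently gave an asymptotic explanation.
They train two-layer ReLU networks with weight decay and with the nonlocal total variation (TV) that \citet{bgm} identified in adversarial training.
They then let the sample size and the width grow while the adversarial budget shrinks.
Their main theorem says that this selects, among all Bayes classifiers, one that minimizes the mean dual norm of its gradient plus a multiple of its Barron semi-norm.
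For $\ell_\infty$-attacks the dual norm is the $\ell_1$-norm.

Most of their proof concerns the TV term.
They first replace its empirical version by the population version, through the Rademacher complexity of a class of local suprema.
They then bound the population version from below using a coarea formula, a compactness theorem for nonlocal perimeters and Reshetnyak's theorem.
The matching upper bound is a separate argument, which needs a rate of approximation by networks in $L^\infty$.

In this paper, one observation replaces all of these steps.
Sorting the neurons by the sign of their output weights writes a network as a \textbf{difference of two convex functions}.
For a convex function, a difference quotient at the vanishing scale $\eps_n$ is trapped between two difference quotients at a \emph{fixed} scale, and those pass to the limit.
Hence the empirical TV converges, for the minimizers and for their competitors alike.

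Our contributions are the following:
\begin{itemize}
\item We prove Theorem~1 of \citet{lunk} in full, without Gamma-convergence, geometric measure theory, or any concentration inequality for the TV term. Beyond basic real analysis and probability, we quote only two textbook inequalities for Rademacher averages, and use them only for the ordinary risk.
\item The same argument removes the continuity and positivity assumptions on the data density. It also upgrades $L^1$-convergence to uniform convergence, with almost everywhere convergence of the gradients.
\end{itemize}

\section{Setting}

Let $\Omega\subset\R^d$ be open and bounded, and let $(X_i,Y_i)_{i\in\N}$ be i.i.d.\ with law $\mu$ on $\Omega\times\{0,1\}$.
The law of $X_1$ is denoted by $\rho$.
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm on $\Omega$.
Attacks are measured in an arbitrary norm $\|\cdot\|$, with balls $B_\eps(x)$ and dual norm $\|\cdot\|_\star$.
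Fix $r,\kappa>0$ such that $|x|\le r$ on $\Omega$ and $|v|\le\kappa\|v\|$ on $\R^d$.

\paragraph{Two-Layer Neural Networks.}
Let $\sigma(t)=\max\{t,0\}$. For $\theta=(a,W,b)\in\Theta_m:=\R^m\times\R^{m\times d}\times\R^{m+1}$, put
\[
f_\theta(x):=b_0+\sum_{j=1}^m a_j\sigma(w_j\cdot x+b_j),
\qquad
R_{WD}(\theta):=\frac12\sum_{j=1}^m\big(a_j^2+|w_j|^2\big).
\]

\paragraph{Barron Space.}
The semi-norm $[f]_\B$ is the infimum of $R_{WD}(\pi):=\frac12\int(a^2+|w|^2)\de\pi$ over all probability measures $\pi$ on $\R\times\R^d\times\R$ such that
\begin{equation}\label{eq:barron}
f(x)=\text{const}+\int a\big(\sigma(w\cdot x+b)-\sigma(b)\big)\de\pi(a,w,b),\qquad x\in\Omega.
\end{equation}
We set $\B:=\{f:[f]_\B<\infty\}$ and $\|f\|_\B:=\|f\|_\infty+[f]_\B$. Then
\begin{equation}\label{eq:basic}
|f(x)-f(x')|\le[f]_\B\,|x-x'|,
\qquad
[f_\theta]_\B\le R_{WD}(\theta).
\end{equation}
The first inequality follows from $|a||w|\le\frac12(a^2+|w|^2)$. For the second, take $\pi=\frac1m\sum_j\delta_{\sqrt m(a_j,w_j,b_j)}$.

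\paragraph{Total Variation Regularization.}
Given budgets $\eps_n>0$, the empirical nonlocal total variation is
\[
\hTV(f):=\frac1n\sum_{i=1}^nD_{\eps_n}f(X_i,Y_i),
\qquad
D_\eps f(x,y):=\sup_{x'\in B_\eps(x)\cap\Omega}(1-2y)\,\frac{f(x')-f(x)}{\eps}.
\]
The factor $1-2y$ says that the attacker raises $f$ on class $0$ and lowers it on class $1$.
By \eqref{eq:basic},
\begin{equation}\label{eq:Dbound}
0\le D_\eps f\le\kappa[f]_\B .
\end{equation}

\paragraph{Key Optimization Problem.}
For a loss $\ell$, let $\Risk(f):=\int\ell(f(x),y)\de\mu$ and $\hR(f):=\frac1n\sum_{i=1}^n\ell(f(X_i),Y_i)$.
With widths $m_n\in\N$ and weight decay parameters $\lambda_n>0$, the training objective is
\begin{equation}\label{eq:objective}
\mathcal L_n(\theta):=\hR(f_\theta)+\eps_n\hTV(f_\theta)+\lambda_nR_{WD}(\theta),\qquad\theta\in\Theta_{m_n}.
\end{equation}

\section{Main Result}

Let $\Risk^\star:=\inf_\B\Risk$.\footnote{For a bounded Lipschitz loss this is also the infimum over all measurable functions, since networks are dense in $L^1(\rho)$.}
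We keep the standing hypothesis of \citet{lunk} that this infimum is attained in $\B$.
For $\alpha>0$, the limit problem is to minimize
\[
F(f):=\begin{cases}\TV(f)+\alpha[f]_\B&\text{if }f\in\B\text{ and }\Risk(f)=\Risk^\star,\\ \infty&\text{otherwise,}\end{cases}
\qquad
\TV(f):=\int_\Omega\|\nabla f\|_\star\de\rho .
\]
Our assumption on the loss is theirs, and our assumption on the data is weaker.

\begin{assumption}\label{as:loss}
The loss $\ell:\R\times\{0,1\}\to[0,M]$ is $L$-Lipschitz in its first argument.
There are $c,C>0$ such that almost surely, for all large $n$, every $f\in\B$ with $\inf_\Omega f\ge C$ or $\sup_\Omega f\le-C$ satisfies $\hR(f)\ge\Risk^\star+c$.
\end{assumption}

\begin{assumption}\label{as:mu}
The measure $\rho$ has a Lebesgue density.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:loss} and~\ref{as:mu} hold and that
\begin{equation}\label{eq:scaling}
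\eps_n\to0,\qquad
\frac1{\eps_n}\sqrt{\frac{\log n}{n}}\to0,\qquad
\frac1{\eps_n\sqrt{m_n}}\to0,\qquad
\frac{\lambda_n}{\eps_n}\to\alpha\in(0,\infty).
\end{equation}
Then the following holds almost surely.
If $\theta_n\in\Theta_{m_n}$ satisfy $\mathcal L_n(\theta_n)\le\inf\mathcal L_n+o(\eps_n)$, then every subsequence of $f_n:=f_{\theta_n}$ has a further subsequence that converges uniformly on $\Omega$, hence in $L^1(\Omega)$, to a minimizer $f$ of $F$.
Along this subsequence, $\nabla f_n\to\nabla f$ almost everywhere.
\end{theorem}

\begin{remark}
This contains Theorem~1 of \citet{lunk} and their remark on approximate minimizers.
They assume in addition that $\Omega$ is a Lipschitz domain and that the two class densities are continuous on $\overline\Omega$ with positive sum.
Their condition $\lambda_n\sqrt n\to\infty$ follows from \eqref{eq:scaling}.
\end{remark}

\paragraph{Connection to Sparse Saliency Maps.}
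For $\ell_\infty$-attacks, $F$ penalizes $\int\|\nabla f\|_1\de\rho$.
The convergence of gradients transfers any sparsity of the limit to the trained networks.
Indeed, for each coordinate $j$ and threshold $\tau>0$, the set where $\partial_jf=0$ but $|\partial_jf_n|>\tau$ has $\rho$-measure tending to zero along the subsequence.

\paragraph{Limitations and Extensions.}
Our method needs bounded Barron semi-norms.
It therefore does not reach $\alpha=0$, and it does not recover the auxiliary results of \citet{lunk} on general $BV$ functions.
On the other hand, for $C^1$ losses it applies to the objective of \citet{madry} with weight decay, a case that \citet{lunk} leave open; see Appendix~\ref{app:variants}.

\section{Related Work}

\textbf{Small-Budget Limits.}
For the population risk without a network constraint, vanishing budgets were studied by \citet{bs}, \citet{mm} and \citet{siethoff}.
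The only earlier argument we know for the present problem is that of \citet{lunk}.
Two of its steps need further justification.
The proof of their Lemma~A.5 multiplies an inequality by Rademacher signs, and their compactness and liminf proofs discard the term $(\hR(f_n)-\Risk^\star)/\eps_n$, which can be negative.
We have no need of that lemma, and we control that term in \eqref{eq:absorbed} below.

\textbf{Gradient Regularization.}
\citet{gck} expand the empirical robust loss of piecewise smooth functions to first order, with a remainder governed by the samples near the kinks.
In our regime there are $m_n\gg\eps_n^{-2}$ neurons, so every sample may lie near a kink.
Rademacher bounds for adversarial losses, which we avoid, were studied by \citet{yin} and \citet{afm}.

\textbf{Theoretical Foundations.}
The overall scheme of approximation, generalization and compactness is that of \citet{ppw} and \citet{lunk}.
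The normal form in Lemma~\ref{lem:normal} is standard \citep{bach,ew}, and we truncate the biases as \citet{lunk} do.
Proposition~\ref{prop:approx} is Maurey's sampling argument \citep{pisier,barron}.
A norm-dependent risk bound like Proposition~\ref{prop:gen}, and its absorption into the penalty, appear in \citet{emw}.
Lemma~\ref{lem:convex} is a form of \citet[Theorem~24.5]{rock}.
Lemma~\ref{lem:average} combines the theorem of \citet{vara} with the extended continuous mapping theorem \citep[Theorem~5.5]{bill}.
Splitting a network into convex parts is folklore, and compactness of Barron gradients also follows from the Hessian bound of \citet[Lemma~1]{rw}.
We prove each of these ingredients in the form needed.
Our contribution is to notice that Lemmas~\ref{lem:convex} and~\ref{lem:average} suffice to handle the adversarial term.

\section{Proof of the Main Result}\label{sec:proof}

We use three propositions, proved in Appendices~\ref{app:barron}--\ref{app:tv}.
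The first supplies competitors and the second controls the risk. Neither involves the adversary.

\begin{proposition}\label{prop:approx}
For every $g\in\B$ there are a constant $A_g$ and parameters $\vartheta_m\in\Theta_m$, $m\in\N$, such that
\[
R_{WD}(\vartheta_m)\le[g]_\B+\frac1m,\qquad
\|f_{\vartheta_m}\|_\B\le A_g,\qquad
\int_\Omega|f_{\vartheta_m}-g|\,(\mathrm d\rho+\mathrm dx)\le\frac{A_g}{\sqrt m}.
\]
\end{proposition}

\begin{proposition}\label{prop:gen}
Under Assumption~\ref{as:loss} there is a constant $A$ such that almost surely, for all large $n$,
\[
|\hR(f)-\Risk(f)|\le A\,(1+\|f\|_\B)\sqrt{\frac{\log n}{n}}\qquad\text{for all }f\in\B.
\]
\end{proposition}

The third is the key step. It requires no relation between $\eps_n$ and $n$, and the functions in it may depend on the sample in any way.

\begin{proposition}\label{prop:tv}
Let Assumption~\ref{as:mu} hold and let $\eps_n\to0$.
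Almost surely, for every infinite $I\subset\N$ and every sequence $(f_n)_{n\in I}$ with $\sup_n\|f_n\|_\B<\infty$, there are $f\in\B$ and a subsequence along which
\[
\|f_n-f\|_\infty\to0,\qquad
[f]_\B\le\liminf_n\,[f_n]_\B,\qquad
\nabla f_n\to\nabla f\ \text{a.e.},\qquad
\hTV(f_n)\to\TV(f).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a sample for which the almost sure statements of Assumption~\ref{as:loss} and Propositions~\ref{prop:gen} and~\ref{prop:tv} hold.
Put $\alpha_n:=\lambda_n/\eps_n\to\alpha$ and $\eta_n:=A\eps_n^{-1}\sqrt{\log(n)/n}\to0$.

\emph{Comparison.}
Take any $g\in\B$ with $\Risk(g)=\Risk^\star$, and let $g_n:=f_{\vartheta_{m_n}}$ be given by Proposition~\ref{prop:approx}.
Then
\[
\hR(g_n)\le\Risk^\star+\frac{LA_g}{\sqrt{m_n}}+\eps_n\eta_n(1+A_g)=\Risk^\star+o(\eps_n).
\]
Since $\mathcal L_n(\theta_n)\le\mathcal L_n(\vartheta_{m_n})+o(\eps_n)$ and $[f_n]_\B\le R_{WD}(\theta_n)$, we obtain
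\begin{equation}\label{eq:compare}
\frac{\hR(f_n)-\Risk^\star}{\eps_n}+\hTV(f_n)+\alpha_n[f_n]_\B\le\hTV(g_n)+\alpha[g]_\B+o(1).
\end{equation}
The right-hand side is bounded, by \eqref{eq:Dbound}.

\emph{Boundedness.}
By \eqref{eq:compare}, $\hR(f_n)<\Risk^\star+c$ for large $n$.
Assumption~\ref{as:loss} then gives $\inf f_n<C$ and $\sup f_n>-C$.
The oscillation of $f_n$ on $\Omega$ is at most $2r[f_n]_\B$, so $\|f_n\|_\B\le C+(1+2r)[f_n]_\B$.
With this bound, Proposition~\ref{prop:gen} turns \eqref{eq:compare} into
\begin{equation}\label{eq:absorbed}
\frac{\Risk(f_n)-\Risk^\star}{\eps_n}+\hTV(f_n)+\big(\alpha_n-(1+2r)\eta_n\big)[f_n]_\B\le\hTV(g_n)+\alpha[g]_\B+o(1).
\end{equation}
The first two terms are nonnegative, and the coefficient of $[f_n]_\B$ tends to $\alpha>0$.
Hence $\sup_n\|f_n\|_\B<\infty$ and $\Risk(f_n)\to\Risk^\star$.

\emph{Passage to the limit.}
Apply Proposition~\ref{prop:tv} to any given subsequence of $(f_n)$.
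This yields a further subsequence and a limit $f\in\B$, both chosen without reference to $g$, with $f_n\to f$ uniformly and $\nabla f_n\to\nabla f$ almost everywhere.
In particular $\Risk(f)=\Risk^\star$.
Apply the proposition again, to $(g_n)$ along the same indices.
The limit must be $g$, because $g_n\to g$ in $L^1(\Omega)$.
Thus, along a further subsequence, both $\hTV(f_n)\to\TV(f)$ and $\hTV(g_n)\to\TV(g)$.
Dropping the first term of \eqref{eq:absorbed} and letting $n\to\infty$ gives
\[
\TV(f)+\alpha[f]_\B\le\TV(g)+\alpha[g]_\B .
\]
As $g$ was an arbitrary risk minimizer in $\B$, the function $f$ minimizes $F$.
\end{proof}

\section{Conclusion}

We have given an elementary proof of the selection principle of \citet{lunk}.
Weight decay keeps the networks among differences of uniformly Lipschitz convex functions.
On this class the empirical adversarial penalty converges along with the functions, so no theory of nonlocal perimeters is needed.
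The regime $\lambda_n\ll\eps_n$, where this control is lost, calls for other methods.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system.

\appendix

\section{The Homogeneous Barron Space}\label{app:barron}

We index normalized neurons by a compact set:
\[
\phi_z(x):=s\,\sigma(u\cdot x+t),\qquad z=(s,u,t)\in K:=\{\pm1\}\times\mathbb S^{d-1}\times[-r,r].
\]
A \emph{representation} of $f$ is a pair $(\beta,\nu)$, where $\beta\in\R$ and $\nu$ is a finite nonnegative measure on $K$, such that $f=\beta+\int\phi_z\de\nu(z)$ on $\Omega$.
Since $|\phi_z|\le2r$ on $\Omega$, every representation satisfies
\begin{equation}\label{eq:beta}
|\beta|\le\|f\|_\infty+2r\,\nu(K).
\end{equation}

\begin{lemma}\label{lem:normal}
The semi-norm $[f]_\B$ is the infimum of $\nu(K)$ over all representations of $f$.
\end{lemma}

\begin{proof}
Let $\pi$ satisfy \eqref{eq:barron} with $R_{WD}(\pi)<\infty$.
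Neurons with $|a||w|=0$ contribute nothing.
Map any other neuron $(a,w,b)$ to $z=(\sign a,\,w/|w|,\,t)$, where $t$ is the point of $[-r,r]$ nearest to $b/|w|$.
For $x\in\Omega$ and $|u|=1$, the function $t\mapsto\sigma(u\cdot x+t)-\sigma(t)$ is constant on $(-\infty,-r]$ and on $[r,\infty)$. Therefore
\[
a\big(\sigma(w\cdot x+b)-\sigma(b)\big)=|a||w|\,\big(\phi_z(x)-\phi_z(0)\big).
\]
So the image $\nu$ of the measure $|a||w|\,\pi$ represents $f$ for a suitable $\beta$, and $\nu(K)\le R_{WD}(\pi)$.

Conversely, let $(\beta,\nu)$ represent $f$ and put $V:=\nu(K)$.
Let $\pi$ be the law of $\sqrt V z$ for $z\sim\nu/V$, or $\pi=\delta_0$ if $V=0$.
Then \eqref{eq:barron} holds and $R_{WD}(\pi)=V$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Represent $g$ by $(\beta,\nu)$ with $V:=\nu(K)\le[g]_\B+1/m$.
If $V=0$, then $g$ is a constant and is itself a network with $R_{WD}=0$.
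Otherwise draw $z_1,\dots,z_m$ independently from $\nu/V$.
Let $\vartheta_m$ have output bias $\beta$ and neurons $\sqrt{V/m}\,z_j$, so that
\[
f_{\vartheta_m}=\beta+\frac Vm\sum_{j=1}^m\phi_{z_j},\qquad
R_{WD}(\vartheta_m)=V,\qquad
\|f_{\vartheta_m}\|_\B\le\|g\|_\infty+(4r+1)V.
\]
For each $x\in\Omega$, the random variable $f_{\vartheta_m}(x)$ has mean $g(x)$ and variance at most $(2rV)^2/m$.
Hence $\IE|f_{\vartheta_m}(x)-g(x)|\le2rV/\sqrt m$.
Integrate this against the finite measure $\mathrm d\rho+\mathrm dx$, and choose a realization whose error is at most the expected error.
\end{proof}

\section{Generalization Bound}\label{app:gen}

Let $\xi_1,\dots,\xi_n$ be independent uniform signs, independent of the sample. We quote two standard inequalities.

\emph{Uniform deviation.}
Let $\mathcal G$ be a class of measurable functions $\Omega\times\{0,1\}\to[0,M]$, separable in the supremum norm, and let $\Rad_n(\mathcal G):=\IE\sup_{h\in\mathcal G}\frac1n\sum_i\xi_ih(X_i,Y_i)$.
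Then for $\tau>0$,
\begin{equation}\label{eq:deviation}
\mathbb P\bigg(\sup_{h\in\mathcal G}\Big|\frac1n\sum_{i=1}^nh(X_i,Y_i)-\int h\de\mu\Big|>2\Rad_n(\mathcal G)+M\tau\bigg)\le2e^{-2n\tau^2}.
\end{equation}
This is \citet[Theorem~3.3]{mrt}, applied to $\mathcal G/M$ and to $1-\mathcal G/M$.

\emph{Contraction} \citep[Lemma~26.9]{ssbd}.
If $T\subset\R^n$ is bounded and $\psi_1,\dots,\psi_n:\R\to\R$ are $L$-Lipschitz, then
$\IE\sup_{q\in T}\sum_i\xi_i\psi_i(q_i)\le L\,\IE\sup_{q\in T}\sum_i\xi_iq_i$.

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
Let $S(\xi):=\sup_{|u|=1,\,|t|\le r}\sum_i\xi_i\sigma(u\cdot X_i+t)$.
The choice $t=-r$ shows that $S\ge0$. By contraction and the Cauchy--Schwarz inequality,
\[
\IE S(\xi)\le\IE\Big|\sum_i\xi_iX_i\Big|+r\,\IE\Big|\sum_i\xi_i\Big|\le2r\sqrt n .
\]
Let $Q\ge1$ be an integer and $\|f\|_\B<Q$.
By Lemma~\ref{lem:normal} and \eqref{eq:beta}, $f$ has a representation with $\nu(K)\le Q$ and $|\beta|\le(1+2r)Q$. Hence
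\[
\sum_i\xi_if(X_i)\le(1+2r)Q\,\Big|\sum_i\xi_i\Big|+Q\big(S(\xi)+S(-\xi)\big).
\]
By contraction again, the class $\mathcal G_Q$ of functions $(x,y)\mapsto\ell(f(x),y)$ with $\|f\|_\B<Q$ satisfies $\Rad_n(\mathcal G_Q)\le L(1+6r)Q/\sqrt n$.
Put $A:=2L(1+6r)+M$ and take $\tau=Q\sqrt{\log(n)/n}$ in \eqref{eq:deviation}. For $n\ge3$ this gives
\[
\mathbb P\bigg(\sup_{\|f\|_\B<Q}|\hR(f)-\Risk(f)|>AQ\sqrt{\frac{\log n}n}\bigg)\le2n^{-2Q^2}.
\]
These probabilities are summable over all pairs $(n,Q)$ with $n\ge3$.
By the Borel--Cantelli lemma, almost surely only finitely many of the events occur.
For $n$ beyond all of them and any $f\in\B$, take $Q=\lfloor\|f\|_\B\rfloor+1$.
\end{proof}

\section{Convergence of the Empirical Total Variation}\label{app:tv}

\begin{lemma}\label{lem:convex}
Let $p_n:\R^d\to\R$ be convex functions with a common Lipschitz constant that converge pointwise to $p$. If $p$ is differentiable at $x$, then
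\[
\frac{p_n(x'+\eps v)-p_n(x')}{\eps}\to\nabla p(x)\cdot v
\qquad\text{as }(n,x',\eps)\to(\infty,x,0^+)\text{ jointly},
\]
uniformly for $\|v\|\le1$.
\end{lemma}

\begin{proof}
Fix $v$ and $\delta>0$. For $0<\eps\le\delta$, convexity gives
\[
\frac{p_n(x')-p_n(x'-\delta v)}{\delta}\le\frac{p_n(x'+\eps v)-p_n(x')}{\eps}\le\frac{p_n(x'+\delta v)-p_n(x')}{\delta}.
\]
As $(n,x')\to(\infty,x)$, the outer terms converge to the same quotients of $p$ at $x$.
Both of those tend to $\nabla p(x)\cdot v$ as $\delta\to0$, which proves the claim for fixed $v$.
The middle term is Lipschitz in $v$ with a constant independent of $n$, $x'$ and $\eps$, so the convergence is uniform on the unit ball.
\end{proof}

\begin{lemma}\label{lem:average}
Almost surely, the following holds for every $\Lambda>0$ and every infinite set of indices $n$.
Let $h_n,h:\Omega\times\{0,1\}\to[-\Lambda,\Lambda]$, with $h$ measurable.
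Suppose that, for $\mu$-almost every $(x,y)$, we have $h_n(x',y)\to h(x,y)$ as $(n,x')\to(\infty,x)$.
Then $\frac1n\sum_{i=1}^nh_n(X_i,Y_i)\to\int h\de\mu$.
\end{lemma}

\begin{proof}
Apply the strong law of large numbers to a countable dense subset of $C(\overline\Omega\times\{0,1\})$.
This gives a single event of probability one on which $\frac1n\sum_iH(X_i,Y_i)\to\int H\de\mu$ for all $H\in C(\overline\Omega\times\{0,1\})$.
Work on this event, and set
\[
H_k(x,y):=\sup\big\{h_n(x',y)-k|x-x'|\;:\;n\ge k,\ x'\in\Omega\big\}.
\]
Then $H_k$ is $k$-Lipschitz in $x$, and $h_n\le H_k\le\Lambda$ for $n\ge k$.
For $x\in\Omega$, only points with $|x-x'|\le2\Lambda/k$ matter in the supremum, so $H_k\to h$ $\mu$-almost everywhere.
By dominated convergence,
\[
\limsup_{n}\frac1n\sum_{i=1}^nh_n(X_i,Y_i)\le\int H_k\de\mu\xrightarrow{k\to\infty}\int h\de\mu .
\]
The same argument for $-h_n$ gives the lower bound.
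\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tv}]
Work on the event of Lemma~\ref{lem:average}.
Represent $f_n$ by $(\beta_n,\nu_n)$ with $\nu_n(K)\le[f_n]_\B+1/n$.
The masses $\nu_n(K)$ are bounded, and so are the $\beta_n$, by \eqref{eq:beta}.
Since $K$ is compact, along a subsequence $\beta_n\to\beta$ and $\nu_n\to\nu$ weakly-$*$.
On $\Omega$ we have
\[
f_n=\beta_n+p_n^+-p_n^-,\qquad\text{where}\quad
p_n^\pm(x):=\int_{\{s=\pm1\}}\sigma(u\cdot x+t)\de\nu_n(s,u,t).
\]
Define $p^\pm$ from $\nu$ in the same way, and put $f:=\beta+p^+-p^-$.
The functions $p_n^\pm$ are convex on $\R^d$ with a common Lipschitz constant.
The sets $\{s=\pm1\}$ are open and closed in $K$, so $p_n^\pm\to p^\pm$ pointwise, and hence uniformly on bounded sets.
Thus $\|f_n-f\|_\infty\to0$, and Lemma~\ref{lem:normal} gives
\[
[f]_\B\le\nu(K)=\lim_n\nu_n(K)\le\liminf_n\,[f_n]_\B .
\]

By Rademacher's theorem, $p^+$, $p^-$ and all the $f_n$ are differentiable at almost every $x\in\Omega$.
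Fix such an $x$. Applying Lemma~\ref{lem:convex} to $p_n^+$ and to $p_n^-$, we get
\begin{equation}\label{eq:quotient}
\sup_{\|v\|\le1}\Big|\frac{f_n(x'+\eps v)-f_n(x')}{\eps}-\nabla f(x)\cdot v\Big|\to0
\qquad\text{as }(n,x',\eps)\to(\infty,x,0^+).
\end{equation}
Here all the points $x'+\eps v$ eventually lie in $\Omega$, because $\Omega$ is open.
Taking $x'=x$ and letting $\eps\to0$ first shows that $\nabla f_n(x)\to\nabla f(x)$.
Taking $\eps=\eps_n$ shows that, for both labels $y$,
\begin{equation}\label{eq:Dlimit}
D_{\eps_n}f_n(x',y)\to\sup_{\|v\|\le1}(1-2y)\,\nabla f(x)\cdot v=\|\nabla f(x)\|_\star
\qquad\text{as }(n,x')\to(\infty,x).
\end{equation}
By Assumption~\ref{as:mu}, this holds for $\mu$-almost every $(x,y)$.
The functions $h_n:=D_{\eps_n}f_n$ are uniformly bounded by \eqref{eq:Dbound}, so Lemma~\ref{lem:average} yields $\hTV(f_n)\to\TV(f)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

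\section{Two Variants}\label{app:variants}

Nothing in this appendix is used above.

\paragraph{Original Adversarial Training.}
Assume in addition that $\ell(\cdot,y)\in C^1(\R)$ for both labels.
Then Theorem~\ref{thm:main} remains true if \eqref{eq:objective} and $\TV(f)$ are replaced, respectively, by
\[
\frac1n\sum_{i=1}^n\ \sup_{x'\in B_{\eps_n}(X_i)\cap\Omega}\ell(f_\theta(x'),Y_i)+\lambda_nR_{WD}(\theta)
\qquad\text{and}\qquad
\int|\partial_1\ell(f(x),y)|\,\|\nabla f(x)\|_\star\de\mu .
\]
This is the limiting regularizer that \citet{lunk} expected.

To see this, note that the new objective is \eqref{eq:objective} with $D_\eps f(x,y)$ redefined as the supremum of $\big(\ell(f(x'),y)-\ell(f(x),y)\big)/\eps$ over $x'\in B_\eps(x)\cap\Omega$.
The proof used $D_\eps$ only through \eqref{eq:Dbound} and \eqref{eq:Dlimit}.
The former now holds with $L\kappa$ in place of $\kappa$.
The latter holds with limit $|\partial_1\ell(f(x),y)|\,\|\nabla f(x)\|_\star$, by the mean value theorem, \eqref{eq:quotient} and the uniform convergence of $f_n$.

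\paragraph{A Weaker Form of Assumption~\ref{as:loss}.}
In Assumption~\ref{as:loss}, the phrase ``for all large $n$'' is uniform in $f$, which is how \citet{lunk} use it.
The theorem also holds if the threshold and the null set may depend on $f$.
In that case the law of large numbers still gives $\Risk(f)\ge\Risk^\star+c$ for all $f\in\B$ with $\inf f\ge C$ or $\sup f\le-C$.
The boundedness step in Section~\ref{sec:proof} therefore goes through once we know that $\hR(f_n)-\Risk(f_n)\to0$.

Comparison with $\theta=0$ gives $[f_n]_\B<Q_n:=(M+1)/\lambda_n=o(\sqrt n)$ for large $n$.
So $f_n$ has the form $\beta+f^0$, where $f^0=\int\phi_z\de\nu$ with $\nu(K)\le Q_n$, and $|f^0|\le2rQ_n$.
Fix $\delta>0$.
On $[-2rQ_n,2rQ_n]\times\{0,1\}$, the family of shifted losses $\ell(\beta+\cdot,\cdot)$, $\beta\in\R$, contains a uniform $\delta$-net of size $e^{O(Q_n)}$.
Indeed, two such functions are $\delta$-close if their values, rounded down to multiples of $\delta/3$, agree on a grid of mesh $\delta/(3L)$.

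For each member of the net, apply \eqref{eq:deviation} with $\tau=\delta$ and the computation of Appendix~\ref{app:gen} without the constant term.
Outside an event of probability $2e^{-2n\delta^2}$, the deviation is at most $8rLQ_n/\sqrt n+M\delta$, uniformly in $f^0$.
A union bound and the Borel--Cantelli lemma give $\limsup_n|\hR(f_n)-\Risk(f_n)|\le(M+2)\delta$ almost surely.
Letting $\delta\to0$ along a sequence proves the claim.

\end{document}
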